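\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\Trel}{\tau_{\mathrm{rel}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sH}{\mathsf{H}}

\begin{document}

\title{\textbf{Nearly Optimal Relaxation Time of Exact Samplers for Well-Conditioned Logconcave Distributions of Every Smoothness Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ideal Hamiltonian Monte Carlo for a strongly logconcave density $e^{-f}$ on $\R^d$ has relaxation time $O(\kappa)$, where $\kappa$ is the condition number, but each step reads $f$ along an entire curve. We ask for the best relaxation time of a chain that makes $k$ queries per step and is \emph{exact}: like a Metropolis chain, it preserves $e^{-f}$ for every smooth $f$, convex or not.

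Suppose the target has a bounded derivative of order $s\ge2$ (in an $\ell_\infty$ sense), a query returns the derivatives of order below $s$, and computation between queries is free. For bounded $\kappa\ge 2$ and every $k$ above a polylogarithmic threshold, we show that the answer is $\widetilde\Theta(1+d^{1/s}/k^2)$. The optimal number of queries per relaxation time is therefore $\widetilde\Theta(d^{1/(2s)})$, which is $d^{1/6}$ for three derivatives. For general $\kappa$ our chain has relaxation time $\widetilde O(1+\kappa d^{1/s}/k^2)$, provided $k\le\sqrt d$ when $s\ge3$. The case $s=2$ uses only values and gradients, and lowers the best known cost of one relaxation time from $\widetilde O(\kappa\sqrt d)$ to $\widetilde O(\sqrt\kappa\,d^{1/4})$.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be $\mu$-strongly convex and $L$-smooth, let $\kappa=L/\mu$, and let $\pi\propto e^{-f}$. Chen and Vempala \cite{CV19} analyzed two versions of Hamiltonian Monte Carlo (HMC) for $\pi$. The ideal version has no bias and has relaxation time $O(\kappa)$ in every dimension, but it cannot be run with finitely many evaluations of $f$. The discretized version can be run, but it no longer preserves $\pi$.

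In practice the bias is removed by a Metropolis filter, and the dimension then reappears in the running time. On smooth product targets, Metropolized Langevin dynamics (MALA) needs about $d^{1/3}$ gradients per effective sample \cite{RR98}, and Metropolized HMC needs about $d^{1/4}$ \cite{BPRSS13}. These exponents describe particular algorithms. We determine the best exponent over all exact algorithms, as a function of the smoothness of the target and of the number of queries allowed in one step. As in \cite{CV19}, we measure convergence by the spectral gap, so no exceptional set of states may be discarded.

Our chain builds on the proximal bouncy particle sampler \cite{CCLZ26}. It attaches to $x$ a center $y\sim N(x,h^2I)$ and alternates two moves. A \emph{half-turn} carries $x$ to roughly the opposite side of $y$, and then $y$ is reflected through $x$. The pair travels ballistically, like an HMC trajectory. Our half-turn runs ideal Hamiltonian dynamics for the Taylor polynomial of $f$ at $y$, and corrects for the Taylor remainder by occasional reflections of the velocity. Here is an outline, in units where $L=1$. Sections~\ref{sec:ideal} and~\ref{sec:impl} define the moves.

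\bigskip
\noindent\textbf{One step of the chain, from $x$, with length parameter $n$}
\begin{enumerate}
\item With probability $1/2$, stay at $x$.
\item Otherwise choose a scale $R$ uniformly from a geometric list of logarithmic length. Put $h=1/(4Rd^{1/(2s)})$, draw $y\sim N(x,h^2I)$, and make one of three equally likely moves.
\begin{enumerate}
\item Choose $j\in\{1,\dots,2n\}$ uniformly. Repeat $j$ times: replace $x$ by its half-turn about $y$, and then replace $y$ by $2x-y$.
\item Resample $x$ given $y$.
\item Make one random walk Metropolis step with proposal $N(x,I/d)$.
\end{enumerate}
\end{enumerate}

\subsection{Preliminaries}

\paragraph{Targets.} Fix an integer $s\ge2$ and an $m\times d$ matrix $U$ whose rows have length at most $1$. Write $\norm v_U=\norm{Uv}_\infty$. We call $f\in C^s(\R^d)$ \emph{$s$-regular} if for all $x,v\in\R^d$,
\begin{equation}\label{eq:regular}
\mu I\preceq\grad^2f(x)\preceq LI,\qquad
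\norm{\grad^sf(x)[v,\dots,v,\cdot,\cdot]}_{\mathrm{op}}\le L^{s/2}\norm v_U^{s-2}.
\end{equation}
For $s=2$ the second condition follows from the first, and we take $U=I$. For $s=3$ it is an infinity-norm Lipschitz condition on the Hessian, of the kind introduced in \cite{MV18}. A typical example is $\frac\mu2\norm x^2+\sum_i\phi_i((Ux)_i)$, where $\norm U_{\mathrm{op}}$ is bounded and the $\phi_i$ are convex with bounded second and $s$th derivatives. Put $\Lambda=\log(2\kappa dm)$. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\Lambda$.

\paragraph{Algorithms.} An \emph{order-$r$ query} at a point returns $f,\grad f,\dots,\grad^rf$ there. A \emph{$k$-query chain} is a randomized algorithm that receives $x$, makes at most $k$ adaptive queries, and returns a point. It knows $d,s,\mu,L,U$, and its computation between queries is not restricted.

The chain is \emph{exact} if $\pi\propto e^{-f}$ is stationary for every $f\in C^s$ with $\int e^{-f}<\infty$, whether or not \eqref{eq:regular} holds. Thus the promise on $f$ may affect its speed but not its correctness. Every Metropolis--Hastings chain is exact. So is a whole run of a nonreversible Metropolized chain with momentum, if the momentum is initialized from its stationary law given $x$.

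\paragraph{Relaxation time.} For a kernel $P$ with stationary law $\pi$, let $\Trel=1/\gamma$, where $1-\gamma$ is the norm of $P$ on the mean-zero functions in $L_2(\pi)$. The Dirichlet form is $\cE(g)=\frac12\Exp(g(X)-g(X'))^2$, where $X\sim\pi$ and $X'\sim P(X,\cdot)$. We have $\gamma\le\inf_g\cE(g)/\Var_\pi(g)$, with equality for lazy reversible chains. We call $k\Trel$ the \emph{cost} of a $k$-query chain.

\paragraph{Standard inequalities.} An $\alpha$-strongly logconcave law, possibly supported on a convex set, satisfies
\[
\Var(g)\le\tfrac1\alpha\Exp\norm{\grad g}^2,\qquad
\mathrm{Ent}(g^2)\le\tfrac2\alpha\Exp\norm{\grad g}^2,\qquad
\Exp e^{g-\Exp g}\le e^{\mathrm{Lip}(g)^2/(2\alpha)};
\]
see \cite{BGL14}. Its convolution with $N(0,h^2I)$ is $(\alpha^{-1}+h^2)^{-1}$-strongly logconcave. For a density $e^{-V}$ on $\R^d$ with $V$ strongly convex and smooth, the Cram\'er--Rao and Brascamp--Lieb inequalities give $(\Exp\grad^2V)^{-1}\preceq\Cov\preceq\Exp[(\grad^2V)^{-1}]$.

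\subsection{Related work}

Our starting point is the following theorem.

\begin{thm}[\cite{CV19}]
For $\mu$-strongly convex and $L$-smooth $f$, ideal HMC with integration time $1/(2\sqrt L)$ has $\Trel=O(\kappa)$. A Gaussian target attains this order.
\end{thm}

Among chains with finitely many queries, random walk Metropolis has $\Trel=O(\kappa d)$ \cite{ALPW24}, and MALA with a fixed step-size is no better in the worst case, up to logarithms \cite{LST21a}. The best cost we know of is due to Qin. We borrow from his work the idea of using shorter steps to escape from rarer sets.

\begin{thm}[\cite{Q26}]
For $\mu$-strongly convex and $L$-smooth $f$, lazy MALA with a suitable uniformly random step-size has $\Trel=\widetilde O(\kappa\sqrt d)$.
\end{thm}

Smaller exponents are known for mixing from good starting points. Metropolized Hamiltonian methods attain $d^{1/4}$ when the Hessian is Lipschitz in Frobenius norm \cite{CGJ23,O26}. Higher-order integrators have long been proposed as a way to lower the exponent on very smooth targets \cite{CG89}. The work closest to our upper bound is that of Chen, Chewi, Lu and Zhang.

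\begin{thm}[\cite{CCLZ26}]
If $\mu I\preceq\grad^2f\preceq LI$ and the initial law has bounded $\chi^2$-divergence from $\pi$, then the proximal bouncy particle sampler reaches total variation error $\eps$ with $\widetilde O(\sqrt\kappa\,d^{1/4}\,\mathrm{polylog}(1/\eps))$ expected gradient queries.
\end{thm}

That implementation is approximate, and its guarantee is not a spectral gap. For $s=2$ our ideal moves are theirs, including the half-turn and its random reference point. Claim~\ref{claim:second} parallels their estimate for the half-turn on affine functions. Their construction uses the augmentation of \cite{LST21b}, and the combination of a Hamiltonian flow with bounces appears in \cite{VBDD17,BGKR20}. Metropolis corrections for approximate piecewise deterministic paths were proposed in \cite{CPS25}. We add three things: the higher-order half-turn, an event clock that makes the Metropolis ratio nearly $1$ at polylogarithmic cost, and an expansion bound for sets of every size.

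The polynomial lower bounds of \cite{LST21a,WSC22} concern MALA and leapfrog HMC. For approximate sampling at $\kappa=2$ and constant accuracy, the query complexity is superpolylogarithmic \cite{ZS26} but only $d^{o(1)}$ \cite{OAI26}. So a polynomial lower bound for all algorithms needs a hypothesis such as exactness.

\subsection{Results}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $s\ge2$ and $k\ge C\Lambda^2$. Put $\bar k=k$ if $s=2$, and $\bar k=\min\{k,\sqrt d\}$ if $s\ge3$. There is an exact reversible $k$-query chain, using order-$(s-1)$ queries, such that for every $s$-regular $f$,
\[
\Trel\le C\Lambda^6\left(1+\frac{\kappa\,d^{1/s}}{\bar k^2}\right).
\]
\end{thm}

For example, $\widetilde O(d^{1/4})$ values and gradients per step recover the relaxation time of ideal HMC, up to logarithms and without bias. The next theorem shows that the dependence on $d$ and $k$ cannot be improved, even with a stronger oracle and without reversibility.

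\begin{thm}\label{thm:lower}
Fix $s\ge2$. There are $c,C>0$ such that the following holds for all large $d$ and all $k\ge1$. Consider any exact $k$-query chain, with queries of any order. There is an $s$-regular $f$, with $\mu=1$, $L=2$ and $U=I$, for which a stationary step $X\to X'$ satisfies
\begin{equation}\label{eq:speed}
\Pr\left[\norm{X'-X}_{2s}>Ck\log^3d\right]\le d^{-10}.
\end{equation}
For this $f$,
\[
\Trel\ge\frac{c\,d^{1/s}}{k^2\log^6d}.
\]
Moreover, if $k\le c\,d^{1/(2s)}/\log^3d$, then there is an initial law with density at most $2$ relative to $\pi$ from which the output has total variation distance at least $1/3$ from $\pi$.
\end{thm}

Inequality \eqref{eq:speed} explains the exponent. Each query pays for polylogarithmic distance in $\ell_{2s}$, while independent samples are about $d^{1/(2s)}$ apart in that norm. The table omits logarithmic factors.

\begin{center}
{\renewcommand{\arraystretch}{1.3}
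\begin{tabular}{c|c|c|c}
\hline
reference & queries per step & relaxation time & best cost\\
\hline
\cite{CV19}, ideal HMC & infinite & $\kappa$ & --\\
\cite{ALPW24}, $s=2$ & $1$ & $\kappa d$ & $\kappa d$\\
\cite{Q26}, $s=2$ & $1$ & $\kappa d^{1/2}$ & $\kappa d^{1/2}$\\
Theorem~\ref{thm:upper}, $s=2$ & $k$ & $1+\kappa d^{1/2}/k^2$ & $\kappa^{1/2}d^{1/4}$\\
Theorem~\ref{thm:upper}, $s\ge3$, $\kappa\le d^{1-1/s}$ & $k$ & $1+\kappa d^{1/s}/k^2$ & $\kappa^{1/2}d^{1/(2s)}$\\
\hline
Theorem~\ref{thm:lower}, lower bound, $\kappa=2$ & $k$ & $1+d^{1/s}/k^2$ & $d^{1/(2s)}$\\
\hline
\end{tabular}}
\end{center}

We do not prove that the joint dependence on $\kappa$ and $d$ is optimal. We count queries rather than arithmetic operations, and for $s\ge3$ the chain uses derivatives beyond the gradient. The lower bound does not cover algorithms whose correctness relies on \eqref{eq:regular}.

\section{Convergence of the ideal chain}\label{sec:ideal}

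We first define ideal versions of moves (a) and (b), and show that they leave small sets quickly. Rescale so that $L=1$ and $\mu=1/\kappa$, and assume that $f$ is $s$-regular. Here and in Section~\ref{sec:impl}, $c$ and $C$ are positive absolute constants. Since $\pi$ denotes the target, we write $T=3.14\ldots$ for the half-period of the cosine.

Fix $R\ge4$ and put
\[
h=\frac1{4Rd^{1/(2s)}},\qquad
\Omega=\left\{\xi:\norm\xi_U\le R,\ \norm\xi\le R\sqrt d\right\}.
\]
Let $X\sim\pi$ and $Y\sim N(X,h^2I)$. We call the law of $(X,Y)$ the \emph{joint law}. Given $Y=y$ we use the coordinate $\xi=(x-y)/h$. Under the joint law $\xi$ is standard Gaussian, and its conditional law given $y$ is
\[
\nu_y(\dif\xi)\propto e^{-\norm\xi^2/2-F(\xi)}\,\dif\xi,\qquad F(\xi)=f(y+h\xi).
\]
Note that $0\preceq\grad^2F\preceq I$. Integration by parts gives $\Exp_{\nu_y}\grad F=-\Exp_{\nu_y}\xi$.

Let $Q$ be the Taylor polynomial of $F$ at $0$ of degree $s-1$, and let $r=F-Q$. Taylor's theorem and \eqref{eq:regular} give $\norm{\grad^2r(\xi)}_{\mathrm{op}}\le h^s\norm\xi_U^{s-2}$. Since $\grad r(0)=0$,
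\begin{equation}\label{eq:remainder}
\norm{\grad^2r}_{\mathrm{op}}\le\lambda:=\frac1{16R^2\sqrt d},\qquad
\norm{\grad r}\le\frac1{16R}\qquad\text{on }\Omega.
\end{equation}
If $s=2$, put $\rho_0=\grad r$. If $s\ge3$, let $\rho_0$ be $\grad r$ composed with the Euclidean projection onto $\Omega$. In both cases $\rho_0$ is $\lambda$-Lipschitz on $\R^d$ and equals $\grad r$ on $\Omega$.

\emph{Ideal resampling} draws $\xi$ afresh from $\nu_y$. The \emph{ideal half-turn} draws a reference point $\eta\sim\nu_y$ and a velocity $v\sim N(0,I)$, independently. With
\[
\rho(\xi)=\rho_0(\xi)-\rho_0(\eta),\qquad a=\ip v{\rho(\xi)},
\]
it runs the following process $z=(\xi,v)$ for time $T$ and returns the final $\xi$. Between events,
\begin{equation}\label{eq:flow}
\xi'=v,\qquad v'=-\xi-\grad F(\xi)+\rho(\xi).
\end{equation}
\emph{Bounces} occur at rate $a_+=\max\{a,0\}$ and replace $v$ by $v-2a\rho/\norm\rho^2$. \emph{Null events} occur at rate $(1-|a|/2)_+$ and change nothing; they will matter for the implementation. The vector field is Lipschitz and bounces preserve $\norm z$, so the process does not explode. The energy $H(z)=\frac12\norm\xi^2+F(\xi)+\frac12\norm v^2$ is unchanged by events, and $\dif H/\dif t=a$ along \eqref{eq:flow}.

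A path $\omega$ on $[0,t]$ is specified by its initial point $z_0$ and the times and types of its events. Let $W^\circ(\omega)$ be the density of these times and types given $z_0$. Let $\omega^*$ be the path run backwards with velocities negated, and let $z_0^*$ be its initial point.

\begin{lemma}[Time reversal]\label{lem:reversal}
Fix $y$ and $\eta$. The involution $\omega\mapsto\omega^*$ preserves Lebesgue measure on initial points and event times, and
\[
e^{-H(z_0)}W^\circ(\omega)=e^{-H(z_0^*)}W^\circ(\omega^*).
\]
Consequently $\nu_y\otimes N(0,I)$ is stationary for the process, and the half-turn is reversible for $\nu_y$.
\end{lemma}

\begin{proof}
The event times are reflected in $[0,t]$. For fixed times and types, $z_0\mapsto z_0^*$ is a composition of divergence-free flows and of maps that fix $\xi$ and act orthogonally on $v$. This proves the first assertion. Since $a_+=(a+|a|)/2$ and $\int_0^ta=H(z_0^*)-H(z_0)$,
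\[
e^{-H(z_0)}W^\circ(\omega)=e^{-\frac12(H(z_0)+H(z_0^*))}\,
e^{-\int_0^t\left(\frac{|a|}2+(1-\frac{|a|}2)_+\right)}
\prod_{\text{bounces}}a_+\prod_{\text{null events}}\Big(1-\frac{|a|}2\Big)_+,
\]
where the products use the value of $a$ just before each event. Reversal preserves $|a|$. It also preserves the incoming value of $a$ at a bounce, because the bounce and the reversal each change its sign.
\end{proof}

Start $(X_0,Y_0)$ from the joint law. Let $X_{j+1}$ be the half-turn of $X_j$ about $Y_j$, and let $Y_{j+1}=2X_{j+1}-Y_j$. Both operations are reversible for the joint law, so every $(X_j,Y_j)$ and every $(X_{j+1},Y_j)$ has that law. The operations leading from $X_0$ to $X_j$ form a palindrome, so $X_0\to X_j$ is reversible for $\pi$. Let $\cE_j$ be its Dirichlet form, let $\cE_*$ be that of ideal move (b), and put
\[
\cD(g)=\cE_*(g)+\frac1{2n}\sum_{j=1}^{2n}\cE_j(g).
\]

\begin{lemma}[Expansion bound]\label{lem:expansion}
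Let $n\ge1$, with $n\le\sqrt d$ if $s\ge3$. If $g\in L_2(\pi)$ vanishes outside a set $S$ with $\pi(S)\le e^{-q}\le1/2$, then
\[
\cD(g)\ge c\min\{1,\mu h^2n^2q\}\norm g^2.
\]
\end{lemma}

\begin{proof}
We use a discrete form of the duality argument for lifted diffusions \cite{CLW23,EL24}. Norms of functions are $L_2$ norms under the joint law. Let $K$ be the operator of ideal move (b), so that $Ku(X)=\Exp[\Exp[u(X)\mid Y]\mid X]$, and let $\Delta=I-K\succeq0$. Define
\[
u=(I+n^2\Delta)^{-1}g,\qquad \phi(y)=\Exp[u(X)\mid Y=y],\qquad \zeta(x,y)=u(x)-\phi(y).
\]
Then $\norm\zeta^2=\ip u{\Delta u}$, and
\begin{equation}\label{eq:M}
M:=n^2\ip g{\Delta u}=n^2\norm\zeta^2+n^4\norm{\Delta u}^2.
\end{equation}
Let $\sH$ be the Markov operator of the half-turn, acting on functions of $(x,y)$. We need two second differences:
\[
\sigma=\zeta+\sH\zeta,\qquad \chi(x,y)=\tfrac12\big(\phi(y)+\phi(2x-y)\big)-Ku(x).
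\]
They satisfy $\Exp[\sigma\mid Y]=0$ and $\Exp[\chi\mid X]=0$.

\begin{claim}[Second differences]\label{claim:second}
We have $h\norm{\grad\phi}\le\norm\zeta$, $\norm\chi\le\norm{\Delta u}$ and $\norm\sigma\le C(\norm{\Delta u}+\norm\zeta/n)$.
\end{claim}

\noindent We prove the claim in Section~\ref{sec:claim}.

\emph{Step 1: $M\le C\cD(g)$.} Put $D_j=\norm{g(X_j)-g(X_0)}=\sqrt{2\cE_j(g)}$. By stationarity $D_i\le D_{i+j}+D_j$. Squaring and averaging over $1\le j\le n$ gives $D_i\le D:=4\sqrt{\cD(g)}$ for all $i\le n$. Also $\norm{g(X)-\Exp[g(X)\mid Y]}=\sqrt{\cE_*(g)}\le D$. Define
\[
\alpha_j=\Exp[g(X_0)\zeta(X_j,Y_j)],\qquad\beta_j=\Exp[g(X_0)\zeta(X_{j+1},Y_j)].
\]
Let $0\le j<n$. The Markov property gives $\alpha_j+\beta_j=\Exp[g(X_0)\sigma(X_j,Y_j)]$. Here we may subtract any function of $Y_j$ from $g(X_0)$, so
\[
\alpha_j+\beta_j\le2D\norm\sigma.
\]
Next, replacing $g(X_0)$ by $g(X_{j+1})$ and using the claim,
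\[
\beta_j+\alpha_{j+1}=2\Exp\big[g(X_0)\big(\Delta u(X_{j+1})-\chi(X_{j+1},Y_j)\big)\big]
\ge2\ip g{\Delta u}-4D\norm{\Delta u}.
\]
Finally, stationarity gives $\alpha_n-\alpha_0=\Exp[(g(X_0)-g(X_n))\zeta(X_n,Y_n)]\le D\norm\zeta$. Subtracting the first estimate from the second and summing over $j$, we obtain
\[
\frac{2M}n=2n\ip g{\Delta u}\le D\norm\zeta+nD\big(4\norm{\Delta u}+2\norm\sigma\big)\le\frac{CD\sqrt M}n,
\]
by the claim and \eqref{eq:M}. Hence $M\le C\cD(g)$.

\emph{Step 2: a lower bound on $M$.} Normalize $\norm g=1$. We may assume $M\le1/400$. Then
\[
\norm{g(X)-\phi(Y)}\le n^2\norm{\Delta u}+\norm\zeta\le2\sqrt M\le0.1.
\]
Thus $\norm\phi\ge0.9$ and $\Exp[\phi(Y)^2;X\notin S]\le0.01$. The joint law reweighted by $\phi^2/\norm\phi^2$ therefore gives $\{X\in S\}$ probability at least $0.98$. By data processing, its relative entropy is at least $0.98q-0.1\ge q/2$. The law of $Y$ is $(\mu/2)$-strongly logconcave, so
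\[
0.81\cdot\frac q2\le\mathrm{Ent}(\phi^2)\le\frac4\mu\norm{\grad\phi}^2\le\frac{4M}{\mu h^2n^2}.
\]
Together with Step 1, this proves the lemma.
\end{proof}

\subsection{Proof of Claim~\ref{claim:second}}\label{sec:claim}

\begin{proof}[Proof of Claim~\ref{claim:second}]
For each $y$, let $\bar\xi$ and $\Sigma$ be the mean and covariance of $\nu_y$, and let $B=\Exp_{\nu_y}\grad^2F$. Since $(1+t)^{-1}\le1-t/2$ on $[0,1]$, the covariance inequalities give $I/2\preceq\Sigma\preceq I-B/2$. Hence
\[
\Sigma-\Sigma^2\succeq(I-\Sigma)/2\succeq B/4.
\]
In $L_2(\nu_y)$ write $\zeta=\ell+\zeta_2$, where $\ell=\ip{b}{\xi-\bar\xi}$ with $b=b(y)$, and $\zeta_2$ is orthogonal to all affine functions. Differentiating the conditional expectation gives $h\grad\phi(y)=\Cov_{\nu_y}(u,\xi)=\Sigma b$. Therefore
\begin{equation}\label{eq:first}
\norm\zeta^2-h^2\norm{\grad\phi}^2=\norm{\zeta_2}^2+\Exp\ip b{(\Sigma-\Sigma^2)b}\ge\norm{\zeta_2}^2+\tfrac14\Exp\ip b{Bb}.
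\end{equation}
This proves the first bound.

Now fix $x$ and expand $G\mapsto\phi(x+hG)$ in Hermite polynomials. The constant term is $Ku(x)$, and $\chi$ consists of the terms of positive even degree. Degree $j$ has weight $j$ in the squared norm of the gradient, so
\[
h^2\norm{\grad\phi}^2\ge\norm{\phi-Ku}^2+\norm\chi^2.
\]
Also $\norm\phi^2=\ip u{Ku}$, which gives
\[
\norm\zeta^2-\norm{\phi-Ku}^2=\norm u^2-2\norm\phi^2+\norm{Ku}^2=\norm{\Delta u}^2.
\]
Combining these two facts with \eqref{eq:first},
\begin{equation}\label{eq:bochner}
\norm\chi^2+\norm{\zeta_2}^2+\tfrac14\Exp\ip b{Bb}\le\norm{\Delta u}^2.
\end{equation}
This proves the second bound.

For the third, we have $\norm{\zeta_2+\sH\zeta_2}\le2\norm{\zeta_2}$, so it remains to treat $\ell$. Fix $y$ and run the half-turn from stationarity. The process $\ell(\xi_t)\cos t-\ip b{v_t}\sin t$ starts at $\ell(\xi_0)$ and ends at $-\ell(\xi_T)$. Its drift, including the compensator of the bounces, is
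\[
\sin t\,\Big[\ip b{\grad F(\xi_t)+\bar\xi}+(2G_+^2-1)\ip b{\rho(\xi_t)}\Big],\qquad G=a/\norm\rho,
\]
where the second term is $0$ if $\rho=0$. Given $(\xi_t,\eta)$, the variable $G$ is standard Gaussian, and $\Exp(2G_+^2-1)^2=5$. Recall that $\bar\xi=-\Exp_{\nu_y}\grad F$, and that $\xi_t$ and $\eta$ are independent with law $\nu_y$. All moments are finite. Dynkin's formula and Jensen's inequality now give
\[
\norm{\ell+\sH\ell}_{L_2(\nu_y)}^2\le C\,\Var_{\nu_y}\ip b{\grad F}+C\,\Var_{\nu_y}\ip b{\rho_0}.
\]
By the Poincar\'e inequality, the first variance is at most $\Exp_{\nu_y}\norm{\grad^2F\,b}^2\le\ip b{Bb}$. If $s=2$, the two variances are equal. If $s\ge3$, the second is at most $\lambda^2\norm b^2\le2\norm\zeta_{L_2(\nu_y)}^2/n^2$, because $\Sigma\succeq I/2$ and $n\le\sqrt d$. We average over $y$ and apply \eqref{eq:bochner}.
\end{proof}

\section{Lower bound for exact chains}\label{sec: lower}

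In this section we prove Theorem~\ref{thm:lower}. We add many small smooth steps, of random heights, to each coordinate of a Gaussian potential. Exactness forces the chain to learn something about the height of every step that it crosses. Derivatives reveal only the steps that a query lands in, and $k$ function values reveal only $k$ linear combinations of the others. Constants in this section may depend on $s$.

Put $\ell=\log d$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For each level $0\le j\le\lceil\log_2d\rceil$, divide $[-\ell,\ell]$ into closed intervals of length $\ell2^{-j}$. A \emph{step} is a pair $\alpha=(i,\mathcal I)$ consisting of a coordinate and one of these intervals. There are at most $8d^2$ steps. If $\mathcal I$ has level $j$, define
\[
a_\alpha=\ell^{-3}2^{-sj},\qquad
\psi_\alpha(x)=a_\alpha\Psi\left(\frac{x_i-\min\mathcal I}{|\mathcal I|}\right).
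\]
For a vector $Z=(Z_\alpha)$, let
\[
f_Z(x)=\tfrac34\norm x^2+\ip Z{\psi(x)}.
\]
Every $f_Z$ is smooth and separable, $e^{-f_Z}$ is integrable, and $\grad f_Z(0)=0$.

At any point, at most one step per coordinate and level has a nonzero derivative. So if $\norm Z_\infty\le\ell$, then the derivatives of orders $2$ to $s$ of the perturbation are $O(1/\ell)$ in each coordinate. For large $d$, such an $f_Z$ is $s$-regular with $\mu=1$, $L=2$ and $U=I$.

Draw $(Z,X)$ from the density proportional to $e^{-\norm Z^2/2-f_Z(X)}$, and run the chain for $f_Z$ from $X$ to obtain $X'$. Given $Z$, the point $X$ is stationary. By exactness, $(Z,X')$ has the same law as $(Z,X)$. Hence
\begin{equation}\label{eq:posterior}
Z\mid X\sim N(-\psi(X),I),\qquad Z\mid X'\sim N(-\psi(X'),I).
\end{equation}
Call a step $(i,\mathcal I)$ \emph{crossed} if $\mathcal I$ lies between $X_i$ and $X_i'$. Call it \emph{exposed} if some query point $w$ has $w_i\in\mathcal I$.

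\begin{lemma}\label{lem:cross}
With probability at least $1-16d^2e^{-\ell^2}$,
\[
\sum_{\alpha\ \mathrm{crossed,\ not\ exposed}}a_\alpha^2\le8k\ell^2.
\]
\end{lemma}

\begin{proof}
Answer a query at $w$ by revealing $\ip Z{\psi(w)}$ and the coefficients of all steps that $w$ exposes. These data determine $f_Z$ near $w$. Let $\mathcal T$ consist of $X$, the random seed of the algorithm, and all the answers. It determines $X'$.

Each revealed number is a linear functional of $Z$, chosen on the basis of earlier information. By induction, $Z$ given $\mathcal T$ is Gaussian, with some mean $\bar Z$ and covariance $I-\Pi$, where $\Pi$ projects onto the span of the revealed functionals. The trace of $\Pi$ is at most $k$ plus the number of exposed steps, and $\Pi_{\alpha\alpha}=1$ for exposed $\alpha$. Therefore
\begin{equation}\label{eq:trace}
\sum_{\alpha\ \mathrm{not\ exposed}}\Pi_{\alpha\alpha}\le k.
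\end{equation}
For every real $t$, \eqref{eq:posterior} gives $\Exp\, e^{t(Z_\alpha+\psi_\alpha(X'))-t^2/2}=1$, and likewise for $X$ and $-t$. Conditioning on $\mathcal T$ turns these identities into
\[
\Exp\, e^{t(\bar Z_\alpha+\psi_\alpha(X'))-t^2\Pi_{\alpha\alpha}/2}=1,\qquad
\Exp\, e^{-t(\bar Z_\alpha+\psi_\alpha(X))-t^2\Pi_{\alpha\alpha}/2}=1.
\]
The Cauchy--Schwarz inequality eliminates $\bar Z_\alpha$:
\[
\Exp\exp\left(\frac t2\big(\psi_\alpha(X')-\psi_\alpha(X)\big)-\frac{t^2}2\Pi_{\alpha\alpha}\right)\le1.
\]
Take $t=\pm4\ell^2/a_\alpha$. By Markov's inequality and a union bound, with the stated probability the exponent is at most $\ell^2$ for every $\alpha$ and both signs. A crossed step has $|\psi_\alpha(X')-\psi_\alpha(X)|=a_\alpha$. On this event it therefore has $\Pi_{\alpha\alpha}\ge a_\alpha^2/(8\ell^2)$, and \eqref{eq:trace} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
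By \eqref{eq:posterior}, $\norm Z_\infty\le\ell$ with probability at least $1/2$. Fix such a $Z$ for which the conclusion of Lemma~\ref{lem:cross} fails with conditional probability at most $32d^2e^{-\ell^2}$, and put $f=f_Z$. The coordinates of $\pi$ are $1$-strongly logconcave with mode $0$. So with probability at least $1-d^{-10}$, that conclusion holds and $X,X'\in[-\ell,\ell]^d$. We work on this event.

Put $\delta_i=|X'_i-X_i|$. If $\delta_i\ge8k\ell/d$, then some level has interval length in $(\delta_i/(16k),\delta_i/(8k)]$. At least $8k-2$ steps of that level in coordinate $i$ are crossed, and at most $2k$ are exposed. Each has $a_\alpha\ge\ell^{-3}(\delta_i/(16k\ell))^s$. Thus
\[
\sum_{i:\ \delta_i\ge8k\ell/d}k\,\ell^{-6}\left(\frac{\delta_i}{16k\ell}\right)^{2s}\le8k\ell^2.
\]
The other coordinates have total $\ell_{2s}$ norm at most $8k\ell$. Hence $\norm{X'-X}_{2s}\le Ck\ell^{1+4/s}\le Ck\ell^3$, which is \eqref{eq:speed}.

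H\"older's inequality and $\Exp\norm X^4=O(d^2)$ now give $\Exp\norm{X'-X}^2\le Ck^2\ell^6d^{1-1/s}$. Each coordinate has variance at least $1/2$. Using the coordinates as test functions and summing, we get $\gamma\le Ck^2\ell^6d^{-1/s}$.

Finally, let $k\le c\,d^{1/(2s)}/\ell^3$ with $c$ small. Outside the event in \eqref{eq:speed}, at most $d/100$ coordinates have $\delta_i>0.05$. So some $i$ has $\Pr[\delta_i>0.05]\le0.02$. The density of $X_i$ is at most $1$, because its potential has second derivative at most $2$. Start from $\pi$ conditioned on $X_i$ being above its median. Then $X_i'$ is below the median with probability at most $2(0.05+0.02)$, whereas $\pi$ gives this event probability $1/2$.
\end{proof}

\section{Convergence rate of the implemented chain}\label{sec:impl}

We now implement the moves of Section~\ref{sec:ideal} so that they are reversible for every $f$, and close to the ideal moves when $f$ is $s$-regular. Let $C_0$ be a large absolute constant, put $J=\lceil C_0\Lambda\rceil$, and assume $R^2\ge C_0\Lambda$. One query at $y$ determines $Q$.

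\paragraph{Resampling.} Let $\gamma_y$ be the law on $\Omega$ with density proportional to $e^{-\norm\xi^2/2-Q(\xi)}$. If $\xi\notin\Omega$, stay. Otherwise make $J$ Metropolis steps, each proposing $\xi'\sim\gamma_y$ and accepting with probability $\min\{1,e^{r(\xi)-r(\xi')}\}$. This is reversible for $\nu_y$.

\paragraph{Half-turn.} Obtain $\eta\in\Omega$ by applying the resampling routine to a fresh draw from $\gamma_y$. Draw $v\sim N(0,I)$, and put $\rho=\grad r-\grad r(\eta)$ on $\Omega$. Inside $\Omega$ the force in \eqref{eq:flow} is the known polynomial $-\xi-\grad Q(\xi)-\grad r(\eta)$, so its flow $\Phi_t$ needs no further queries.

When $|a|\le2$, the total rate of bounces and null events is $1+a/2$. This is the reason for the null events: the integral of that rate along the flow is
\[
A_z(t)=t+\tfrac12\big(H(\Phi_tz)-H(z)\big),
\]
which can be read from function values. From a point $z$ with remaining time $\tau$, proceed as follows. To \emph{abort} is to return the initial $\xi$ of the half-turn.
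\begin{enumerate}
\item Abort unless the flow from $z$ keeps $\xi$ in $\Omega$ throughout $[0,\tau]$.
\item Draw $E\sim\mathrm{Exp}(1)$. If $E\ge A_z(\tau)$, flow for time $\tau$ and finish the path.
\item Otherwise bisect $[0,\tau]$ a total of $J$ times, keeping the left half if $E<A_z(\text{midpoint})$ and the right half if not. Choose $t$ uniformly in the last interval, and flow for time $t$.
\item Bounce with probability $\min\{1,a_+/(1+a_+/2)\}$, and otherwise record a null event. Abort if there have been more than $J$ events. If not, repeat with remaining time $\tau-t$.
\end{enumerate}
Let $W(\omega)$ be the density of completing the path $\omega$ from $z_0$. Accept its endpoint with probability
\begin{equation}\label{eq:accept}
\min\left\{1,\ \frac{e^{-H(z_0^*)}W(\omega^*)}{e^{-H(z_0)}W(\omega)}\right\},
\end{equation}
and otherwise abort.

The values of $E$ that lead to a given last interval form an interval. It is determined by the values of $A_z$ along that one branch of the bisection, even if $A_z$ is not monotone. Hence $W(\omega)$ and $W(\omega^*)$ can be computed with $O(J^2)$ queries.

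For any $f\in C^s$, reversal is a measure-preserving involution on the paths in $\Omega$ with at most $J$ events, by the first part of the proof of Lemma~\ref{lem:reversal}. So \eqref{eq:accept} makes the half-turn reversible for $\nu_y$, for each $\eta$. The law of $\eta$ depends only on $y$, so reversibility survives averaging over $\eta$. The palindrome argument then shows that the implemented chain is reversible for $\pi$, whatever $f$ is. In particular, it is exact.

\begin{lemma}\label{lem:close}
Let $f$ be $s$-regular. There is a function $\beta\ge0$, with $\Exp\beta(X,Y)\le e^{-R^2/40}$ under the joint law, such that the following holds for both resampling and the half-turn. From almost every $(x,y)$, the ideal and implemented moves have total variation distance at most $e^{-J/4}+\beta(x,y)$.
\end{lemma}

\begin{proof}
Call an error term \emph{rare} if its mean under the joint law is at most $CJm\sqrt d\,e^{-R^2/32}$. For large $C_0$, a bounded number of rare terms have total mean at most $e^{-R^2/40}$. Since $\xi$ is standard Gaussian under the joint law, $\nu_y(\Omega^c)$ is rare.

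\emph{Resampling.} By \eqref{eq:remainder}, $\gamma_y$ is $\frac12$-strongly logconcave and $r$ is $\frac1{16R}$-Lipschitz on $\Omega$. Let
\[
\Omega'=\{\xi\in\Omega:|r(\xi)-\Exp_{\gamma_y}r|\le1/2\}.
\]
Concentration gives $\gamma_y(\Omega\setminus\Omega')\le2e^{-16R^2}$. By Jensen's inequality, the density of $\nu_y(\cdot\mid\Omega)$ relative to $\gamma_y$ is at most $e^{-(r-\Exp_{\gamma_y}r)}$. Cauchy--Schwarz then gives $\nu_y(\Omega\setminus\Omega')\le2e^{-8R^2}$.

Suppose the initial point lies in $\Omega'$, and condition on all $J$ proposals lying in $\Omega'$. The routine is then an independence sampler for $\nu_y(\cdot\mid\Omega')$ whose weights vary by a factor of at most $e$. Each of its transitions dominates $e^{-1}\nu_y(\cdot\mid\Omega')$. So the distance of the output from $\nu_y$ is at most $(1-1/e)^J$ plus rare terms. The same bound applies to the reference point $\eta$.

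\emph{The ideal path rarely leaves a good region.} It remains to compare the two half-turns with a common $\eta\sim\nu_y$. At the price of rare terms, we restrict to $\eta\in\Omega$ and to $y$ with $\nu_y(\Omega)\ge1/2$. For such $y$, the Poincar\'e inequality gives $\Exp_{\nu_y}\norm\xi\le R\sqrt d+1$. Since $\grad F$ is $1$-Lipschitz with mean $-\Exp_{\nu_y}\xi$, we get $\norm{\grad F}\le5R\sqrt d$ on $\Omega$. Also $\norm\rho\le1/(8R)$ there. Put
\[
N(z)=\max\left\{\frac{\norm\xi_U}R,\ \frac{\norm\xi}{R\sqrt d},\ \frac{\norm v}{R\sqrt d},\ |a|\right\}.
\]
Events do not change $N$. While $N\le1$, we have $\norm{v'}\le7R\sqrt d$ and
\begin{equation}\label{eq:aprime}
|a'|\le\lambda\norm v^2+\norm\rho\norm{v'}\le\sqrt d,
\end{equation}
so $N$ is $7\sqrt d$-Lipschitz in time. If $N$ ever exceeds $1$, it therefore exceeds $1/2$ at one of $O(\sqrt d)$ fixed times.

At a fixed time of the stationary ideal process, $\xi$ is standard Gaussian, and $v$ is standard Gaussian independently of $(y,\eta,\xi)$. Gaussian tail bounds show that $N>1/2$ and $\eta\in\Omega$ with probability at most $(2m+4)e^{-R^2/32}$. Hence it is rare for $N$ to exceed $1$.

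\emph{The bisection rarely leaves that region.} The bisection also probes points beyond the next event. Divide the path into segments at its events. Call a segment \emph{safe} if $N\le1$ along the flow from its starting point, continued without events until time $T$.

From the start of an unsafe segment, the process follows the flow until $N>1$ with probability at least $e^{-2T}$, because the event rate is at most $3/2$ while $N\le1$. So the probability that one of the first $J+1$ segments is unsafe is at most $(J+1)e^{2T}$ times the probability that $N$ exceeds $1$. This is rare. By Lemma~\ref{lem:reversal}, the same is true of the reversed path.

From any starting point, the probability that the first $J+1$ segments are all safe and all end in events is at most $\Pr[\mathrm{Poisson}(3T/2)>J]\le e^{-J}$. Let $\mathcal S$ be the set of paths with at most $J$ events and with all segments safe. We have shown that $\omega,\omega^*\in\mathcal S$, except with probability $e^{-J}$ plus rare terms.

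\emph{Comparison of densities.} On a safe segment $A_z'\in[1/2,3/2]$, and the ideal waiting time has density $A_z'e^{-A_z}$. The implemented density is its average over an interval of length at most $T2^{-J}$. By \eqref{eq:aprime}, $\log(A_z'e^{-A_z})$ is $3\sqrt d$-Lipschitz. The probabilities of the event types, and of having no further event, are the ideal ones. Therefore
\[
W\ge(1-\delta)W^\circ\quad\text{on }\mathcal S,\qquad\delta=10J\sqrt d\,2^{-J}.
\]
If $\omega,\omega^*\in\mathcal S$, Lemma~\ref{lem:reversal} shows that the density of proposing and accepting $\omega$ is
\[
\min\big\{W(\omega),\ e^{H(z_0)-H(z_0^*)}W(\omega^*)\big\}\ge(1-\delta)W^\circ(\omega).
\]
The terms that are not rare add up to $(1-1/e)^J+e^{-J}+\delta$, which is at most $e^{-J/4}$ for large $C_0$.
\end{proof}

Scale $R$ will handle sets of measure about $e^{-R^2/(C_0\Lambda)}$. Move (c) handles the smallest sets, which lets us keep the list of scales short. The following estimate is of the kind proved in \cite{ALPW24}; we give a direct argument.

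\begin{lemma}\label{lem:rwm}
Let $\cE_{\mathrm{rw}}$ be the Dirichlet form of move (c). There is an absolute constant $C_1\ge2$ such that, with $q_*=C_1\kappa d\Lambda$, every $g$ vanishing outside a set $S$ with $\pi(S)\le e^{-q_*}$ satisfies $\cE_{\mathrm{rw}}(g)\ge c\norm g^2$.
\end{lemma}

\begin{proof}
Let $P$ be the kernel. The proposal $x+G/\sqrt d$, with $G\sim N(0,I)$, changes $f$ by
\[
\delta=\ip{\grad f(x)}G/\sqrt d+\delta',\qquad 0\le\delta'\le\norm G^2/(2d).
\]
With probability at least $1/4$ we have $\delta\le1$. So the acceptance probability is at least $1/(4e)$ everywhere.

For $V=e^{f/2}$ we have $PV/V\le\Exp e^{-|\delta|/2}+\Pr[\delta>0]\le2$. If $C_2$ is a large constant, this is at most $3/4$ outside $\mathcal B=\{x:\norm{\grad f(x)}\le C_2\sqrt d\}$. Reversibility and the inequality
\[
2g(x)g(x')\le g(x)^2\frac{V(x')}{V(x)}+g(x')^2\frac{V(x)}{V(x')}
\]
then give
\[
\cE_{\mathrm{rw}}(g)\ge\int(1-PV/V)g^2\,\dif\pi\ge\tfrac14\norm g^2-\tfrac54\int_{\mathcal B}g^2\,\dif\pi.
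\]
For $x\in\mathcal B$, strong convexity gives $f(x)-\min f\le C_2^2\kappa d/2$. The maximum of the proposal density is thus at most $(\kappa d)^{d/2}e^{C_2^2\kappa d/2}$ times the density of $\pi$ at $x$. So an accepted move from $x$ into $S$ has probability at most $(\kappa d)^{d/2}e^{C_2^2\kappa d/2}\pi(S)$, which is at most $1/(8e)$ for large $C_1$. Hence $P(x,S^c)\ge1/(8e)$ on $\mathcal B$, and $\cE_{\mathrm{rw}}(g)\ge\frac1{8e}\int_{\mathcal B}g^2\,\dif\pi$. The two lower bounds together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the scales $R^2=2^iC_0\Lambda$ for $0\le i\le\log_2(4q_*)$. There are $O(\Lambda)$ of them. A step makes at most $CnJ^2$ queries. Take the largest $n$ allowed by the budget $k$, subject to $n\le\kappa d$, and to $n\le\sqrt d$ if $s\ge3$. We have already shown that the chain is exact and reversible. Let $\cE$ be its Dirichlet form. Until the last paragraph, $c$ and $C$ do not depend on $C_0$.

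\emph{Transfer from the ideal chain.} Fix $R$ and $j\le2n$. Couple the ideal and implemented versions of $X_0\to X_j$ one move at a time. By Lemma~\ref{lem:close}, their distance from $X_0=x$ is at most
\[
t(x)=2ne^{-J/4}+\sum_{i<2n}\Exp[\beta(X_i,Y_i)\mid X_0=x],
\]
where the expectation is along the ideal chain.

The two stationary laws of $(X_0,X_j)$ are symmetric. The positive part of their difference is therefore symmetric, and its marginals are at most $t(x)\pi(\dif x)$. So the ideal Dirichlet form exceeds the implemented one by at most $2\int g^2t\,\dif\pi$. The same argument applies to resampling. Hence, for every scale $R$ in the list and every bounded $g$,
\begin{equation}\label{eq:transfer}
\cD(g)\le C\Lambda\,\cE(g)+Cn\left(e^{-J/4}\norm g^2+e^{-R^2/40}\norm g_\infty^2\right).
\end{equation}

\emph{Choice of scale.} Let $g$ be bounded, with $\pi(g\ne0)=e^{-q}\le1/2$. We claim that
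\begin{equation}\label{eq:defective}
C\Lambda\,\cE(g)\ge\theta\left(\norm g^2-\tfrac18e^{-q}\norm g_\infty^2\right),\qquad
\theta=c\min\left\{1,\frac{n^2}{C_0\Lambda\kappa d^{1/s}}\right\}.
\end{equation}
For $q\ge q_*$ this follows from Lemma~\ref{lem:rwm}. Otherwise choose the scale with $2q\le2^i\le4q$. Then
\[
h^2q\ge\frac1{64C_0\Lambda d^{1/s}},\qquad e^{-R^2/40}\le e^{-q}e^{-C_0\Lambda/100}.
\]
The first inequality says that the faster expansion of a small set makes up for the shorter step. By Lemma~\ref{lem:expansion}, it gives $\cD(g)\ge2\theta\norm g^2$. Since $1\le n\le\kappa d$, a large enough absolute $C_0$ makes both $Cne^{-J/4}$ and $Cne^{-C_0\Lambda/100}$ at most $\theta/8$. Now \eqref{eq:transfer} gives \eqref{eq:defective}.

\emph{Removing the error term.} We use the truncation method of \cite{BCLS95}. Let $g\ge0$ be in $L_2(\pi)$, with $\pi(g>0)\le1/2$. For $i\in\mathbb Z$ put $g_i=\min\{(g-2^i)_+,2^i\}$ and $p_i=\pi(g>2^i)$. Then
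\[
\sum_i\cE(g_i)\le\cE(g),\qquad\norm{g_i}^2\ge4^ip_{i+1},\qquad\tfrac14\norm g^2\le\sum_i4^ip_i<\infty.
\]
Summing \eqref{eq:defective} over the functions $g_i$ gives
\[
C\Lambda\,\cE(g)\ge\theta\sum_i4^i\left(p_{i+1}-\frac{p_i}8\right)=\frac\theta8\sum_i4^ip_i\ge\frac\theta{32}\norm g^2.
\]
For general $g$, subtract a median and apply this bound to the positive and negative parts. Their Dirichlet forms add up to at most $\cE(g)$, and their squared norms add up to at least $\Var_\pi(g)$.

The chain is lazy, so $\Trel\le C\Lambda/\theta$. Now absorb $C_0$ into the constants. Our choice of $n$ satisfies $n\ge c\min\{\bar k/\Lambda^2,\kappa d\}$, and therefore $\Trel\le C\Lambda^6(1+\kappa d^{1/s}/\bar k^2)$.
\end{proof}

\end{document}
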